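# Which JKO steps and Wasserstein gradient flows are Markovian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Langevin algorithm alternates a JKO step for the potential energy with the exact Wasserstein gradient flow of the entropy. It can be run on a single particle because both operations are given by Markov kernels. We determine all operations with this property. If the JKO step of an arbitrary functional on $\mathcal P_2(\mathbb R^d)$ is given by a Markov kernel, then almost everywhere the kernel is a deterministic proximal map or ignores its input. If the gradient flow of a lower semicontinuous functional, in the sense of evolution variational inequalities, is linear, then the functional is a potential energy or a multiple of a relative entropy. The second result is a converse to the theorem of Jordan, Kinderlehrer and Otto. It holds on every complete separable geodesic space, and gives a characterization of $\mathrm{RCD}$ spaces in which the entropy is derived rather than assumed.

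## 1 Introduction

In this paper, we ask which operations from the theory of Wasserstein gradient flow can be carried out by a Markov chain. The question comes from Bernton (2018). For a target $\pi=Z^{-1}e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex, he splits the relative entropy into the potential energy $\mathcal V(\rho)=\int V\,d\rho$ and the entropy $\mathcal H(\rho)=\int\log\rho\,d\rho$. The first part is advanced by a step of the scheme of Jordan et al. (1998), known as a JKO step, and the second by its exact gradient flow. The resulting measures are the laws of the chain

$$X^{k+1/2}=\mathrm{prox}_V^h(X^k),\qquad X^{k+1}=X^{k+1/2}+\sqrt{2h}\,\eta^{k+1},\tag{1}$$

where the $\eta^k$ are independent standard Gaussians and $\mathrm{prox}^h_V(x)$ minimizes $V+\|x-\cdot\|^2/2h$.

JKO steps and gradient flows are in general nonlinear maps on probability measures. To move one sample, one then needs to know its law. The splitting above gives an algorithm because its two steps happen to be linear. Bernton suggests that other splittings may yield new samplers, so it is natural to ask what other building blocks exist. One may also hope, in the spirit of backward error analysis, that a chain such as (1) is the exact JKO scheme of some modified functional.

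We show that there are essentially no other building blocks, and that no such modified functional exists. A Markovian JKO step either uses no randomness or forgets its input (Theorem 3.1). A linear gradient flow is driven by a potential energy or by a multiple of a relative entropy (Theorem 3.2). Neither result assumes that the functional is differentiable, local, or given by an integral.

Earlier work starts from a given functional and proves linearity. Ambrosio et al. (2009) do so for the relative entropy of any log-concave measure. The closest results to Theorem 3.2 are those of Ambrosio et al. (2014, 2015) on metric measure spaces. They show that if the relative entropy has a gradient flow in the sense of evolution variational inequalities, then this flow is linear, and that the existence of the flow characterizes the Riemannian curvature-dimension condition $\mathrm{RCD}$. We prove that linearity in turn identifies the functional. Dietert (2015) and Brooks and Maas (2024) study other inverse problems for gradient flows, in which the metric is free to vary.

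In discrete time, Wibisono (2018) observed that the JKO step of the entropy, which an unbiased forward-backward splitting would need, cannot in general be implemented from a sample. Theorem 3.1 establishes such an obstruction for all functionals at once. It depends on using the exact Wasserstein distance: Chen et al. (2022) interpret the proximal sampler as a JKO scheme for an entropically regularized cost.

Section 1.1 fixes notation and Section 2 recalls what we need about gradient flows. Section 3 states the two classifications, Section 4 applies them to sampling, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notation and definitions

Let $(\mathsf X,\mathsf d)$ be a complete separable geodesic metric space with more than one point. The main example is $\mathbb R^d$. Fix $o\in\mathsf X$, with $o=0$ in $\mathbb R^d$. Let $\mathcal P_2=\mathcal P_2(\mathsf X)$ be the set of probability measures with $M_2(\rho)=\int\mathsf d^2(x,o)\,d\rho<\infty$, equipped with the 2-Wasserstein distance $\mathcal W_2$. For finite mixtures,

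$$\mathcal W_2^2\Big(\sum_ip_i\mu_i,\sum_ip_i\nu_i\Big)\le\sum_ip_i\mathcal W_2^2(\mu_i,\nu_i).\tag{2}$$

A sequence that converges in total variation, and is dominated by a multiple of a member of $\mathcal P_2$, also converges in $\mathcal W_2$.

A *functional* is a map $\mathcal F:\mathcal P_2\to(-\infty,\infty]$ whose domain $\mathcal D=\{\mathcal F<\infty\}$ is nonempty. If $m$ is a Borel measure with $\int e^{-c\,\mathsf d^2(x,o)}dm<\infty$ for some $c$, the relative entropy is $\mathcal H(\rho|m)=\int\log(d\rho/dm)\,d\rho$ when $\rho\ll m$, and $+\infty$ otherwise. We write $\rho_U$ for $\rho$ conditioned on $U$, and $\mathsf s(u)=-u\log u-(1-u)\log(1-u)$. Throughout, $0\cdot\infty=0$.

For a Markov kernel $K$, let $\rho K=\int K(x,\cdot)\,d\rho(x)$. A map on $\mathcal P_2$ is *linear* if it commutes with finite mixtures, as every map $\rho\mapsto\rho K$ does.

## 2 Gradient flows and their discretization

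### 2.1 Exact flows

We use the same notion of gradient flow as Bernton (2018). A lower semicontinuous functional $\mathcal F$ *generates a gradient flow*, with parameter $\lambda\in\mathbb R$, if from every $\rho\in\mathcal P_2$ there starts a continuous curve $t\mapsto R_t\rho$, lying in $\mathcal D$ for $t>0$, such that

$$\frac{d}{dt}\frac12\mathcal W_2^2(R_t\rho,\nu)+\frac\lambda2\mathcal W_2^2(R_t\rho,\nu)+\mathcal F(R_t\rho)\le\mathcal F(\nu)\qquad\text{for all }\nu\in\mathcal D,$$

in the sense of distributions. In particular, $\mathcal D$ is dense.

We need two standard consequences (Daneri and Savaré, 2008, Section 3; Muratori and Savaré, 2020, Sections 3.1 and 3.2). First, with $e_\lambda(t)=\int_0^te^{\lambda r}dr$,

$$\frac{e^{\lambda t}}2\mathcal W_2^2(R_t\rho,\nu)-\frac12\mathcal W_2^2(\rho,\nu)\le e_\lambda(t)\big[\mathcal F(\nu)-\mathcal F(R_t\rho)\big].\tag{3}$$

Second, the curve $\rho_t=R_t\rho$ is locally Lipschitz on $(0,\infty)$, and its metric speed $|\dot\rho_t|$ satisfies

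$$\mathcal F(\rho_s)-\mathcal F(\rho_t)=\int_s^t|\dot\rho_r|^2dr,\qquad0<s<t.\tag{4}$$

Taking $\nu=\rho$ in (3) gives $\mathcal F(R_t\rho)\le\mathcal F(\rho)$. Taking $\rho=\delta_o$ and $t=1$ gives a constant $C$ with

$$\mathcal F\ge-C(1+M_2).\tag{5}$$

We call the flow linear if every $R_t$ is linear. Since $R_t$ is $e^{-\lambda t}$-Lipschitz, in $\mathbb R^d$ it suffices to check this on densities.

### 2.2 JKO steps

For $h>0$, the JKO step of $\mathcal F$ from $\rho$ is the problem

$$\mathcal F_h(\rho)=\inf_{\nu\in\mathcal P_2}\ \mathcal F(\nu)+\frac1{2h}\mathcal W_2^2(\nu,\rho).\tag{6}$$

A Markov kernel $K$ *implements* this step if, for every $\rho\in\mathcal P_2$, the measure $\rho K$ belongs to $\mathcal P_2$ and attains the infimum. The minimizer need not be unique.

## 3 Markovian steps and flows

### 3.1 The discrete case

Our first result concerns a single step-size and makes no assumption on the functional.

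**Theorem 3.1.** *Let $h>0$, and suppose that a Markov kernel $K$ implements the JKO step of a functional $\mathcal F$ on $\mathcal P_2(\mathbb R^d)$. Then at least one of the following holds.*

*(a) There is a measure $\varpi$ such that $K(x,\cdot)=\varpi$ for Lebesgue-almost every $x$.*

*(b) There is a lower semicontinuous $V:\mathbb R^d\to(-\infty,\infty]$, with $V+\|\cdot\|^2/2h$ convex, such that every $K(x,\cdot)$ is concentrated on the minimizers of $V+\|x-\cdot\|^2/2h$. For almost every $x$ this minimizer is unique. Moreover, $\mathcal F(\nu)\ge\int V\,d\nu$ for all $\nu$, with equality whenever $\nu=\rho K$ for some $\rho\in\mathcal P_2$.*

Both cases occur. Case (a) arises when $\mathcal F$ is finite only at $\varpi$, and case (b) contains the first half of (1).

The proof uses the fact that a JKO step is a subgradient of a convex function of random variables. Translating the input shows that the noise in $K$ must be additive. For inputs with three atoms, symmetry of the Hessian then forces a family of three-state Markov chains, built from the noise, to be reversible. Only degenerate noise has this property.

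### 3.2 The continuous case

Exact flows can use randomness, but only in one way.

**Theorem 3.2.** *Suppose that a lower semicontinuous functional $\mathcal F$ on $\mathcal P_2(\mathsf X)$ generates a linear gradient flow. Then exactly one of the following holds.*

*(i) $\mathcal F(\rho)=\int V\,d\rho$ for all $\rho$, where $V(x)=\mathcal F(\delta_x)$.*

*(ii) $\mathcal F=\beta\,\mathcal H(\cdot|m)$ for a constant $\beta>0$ and a measure $m$ of full support with $\int e^{-c\,\mathsf d^2(x,o)}dm<\infty$ for some $c$.*

The key point is that linearity makes the Jensen gap $\sum_ip_i\mathcal F(\mu_i)-\mathcal F(\sum_ip_i\mu_i)$ invariant under optimal transport of the mixture. Passing near measures with two atoms, we show that the gap between separated components depends only on their weights, and is a multiple of their Shannon entropy. The measure $m$ is then constructed from $\mathcal F$.

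In Euclidean space, we obtain a converse to the theorem of Jordan et al. (1998).

**Corollary 3.1.** *If a lower semicontinuous functional $\mathcal F$ on $\mathcal P_2(\mathbb R^d)$ generates a linear gradient flow with parameter $\lambda$, then $\mathcal F=\beta\mathcal H+\mathcal V$ for some $\beta\ge0$ and some $\lambda$-convex $V:\mathbb R^d\to\mathbb R$.*

The flows of these functionals are the laws of the Langevin dynamics $dX\in-\partial V(X)\,dt+\sqrt{2\beta}\,dW$ (Ambrosio et al., 2005, Section 11.2; Ambrosio et al., 2009). Thus no choice of functional produces jumps, a non-gradient drift, or anisotropic or position-dependent noise.

For general spaces, recall that $(\mathsf X,\mathsf d,m)$, with $m$ as in (ii), is an $\mathrm{RCD}(\kappa,\infty)$ space if and only if $\mathcal H(\cdot|m)$ generates a gradient flow with parameter $\kappa$. In that case the flow is linear (Ambrosio et al., 2015, Theorem 6.1). Rescaling time by $\beta$ in Theorem 3.2 therefore gives the following.

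**Corollary 3.2.** *The space $(\mathsf X,\mathsf d)$ carries a fully supported measure making it $\mathrm{RCD}(\kappa,\infty)$ for some $\kappa$ if and only if some lower semicontinuous functional, other than a potential energy, generates a linear gradient flow on $\mathcal P_2(\mathsf X)$.*

## 4 Consequences for Langevin Monte Carlo

The transition kernel of (1) is $\mathcal N(\mathrm{prox}_V^h(x),2hI_d)$. It is random, and its mean is continuous and nonconstant. By Theorem 3.1, it is not the JKO step of any functional, for any step-size. Removing the bias does not help.

**Corollary 4.1.** *Suppose that $K$ implements a JKO step and leaves invariant a measure $\pi\in\mathcal P_2(\mathbb R^d)$ with a Lebesgue density. Then either $K(x,\cdot)=\pi$ for $\pi$-almost every $x$, or $K(x,\cdot)=\delta_x$ for $\pi$-almost every $x$.*

We can now describe all splittings of the relative entropy into Markovian flows and JKO steps.

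**Corollary 4.2.** *Let $\pi=Z^{-1}e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex, and let $\mathcal H(\cdot|\pi)=\mathcal F_1+\dots+\mathcal F_r$ with every $\mathcal F_j$ lower semicontinuous. Suppose that each $\mathcal F_j$ either generates a linear gradient flow, or has JKO steps implemented by Markov kernels along a sequence $h\downarrow0$. Then*

$$\mathcal F_j(\rho)=\beta_j\mathcal H(\rho)+\int V_j\,d\rho,\qquad\beta_j\ge0,\qquad\sum_j\beta_j=1,$$

*for some functions $V_j$, and $\beta_j=0$ for every summand of the second kind.*

The only freedom in choosing the summands is thus how to divide the potential and the temperature. All of the entropy must be advanced by exact diffusions, as it is in (1).

## 5 Conclusion

We have classified the JKO steps and the gradient flows that a single particle can follow. Apart from kernels that discard their input, the Euclidean ones are proximal maps and Langevin dynamics.

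The results have limits. They do not cover interacting particles, or algorithms that retain auxiliary variables between steps. Theorem 3.2 uses evolution variational inequalities, which entail displacement semiconvexity, so weaker notions of gradient flow are not addressed. Finally, the proof of Theorem 3.1 uses translations, and we do not know whether it extends to curved spaces.

## Appendix A: Proofs for JKO steps

We work under the assumptions of Theorem 3.1. We first pass from measures to random variables. This device is familiar from Lions' calculus on measures and from the theory of maximal correlation risk measures (Ekeland et al., 2012). We then show that the noise is additive, and finally that it vanishes unless the input is ignored.

Let $\mathcal C(\rho,\nu)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\rho$ and $\nu$, and let $\mathcal G=h\mathcal F+\frac12M_2$. Expanding the square in (6) gives

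$$\Psi(\rho):=\tfrac12M_2(\rho)-h\mathcal F_h(\rho)=\max_\nu\big[\mathcal C(\rho,\nu)-\mathcal G(\nu)\big].$$

The maximum is finite and is attained at $\rho K$. We write $\Psi(X)$ for $\Psi(\mathrm{law}(X))$.

For $X\in L^2([0,1];\mathbb R^d)$, the number $\mathcal C(\mathrm{law}(X),\nu)$ is the supremum of $\mathbb E\langle X,Y\rangle$ over $Y\sim\nu$ on the same space. Indeed, this holds for simple $X$, and both sides are Lipschitz in $X$. Hence $\Psi$ is finite, convex and lower semicontinuous on $L^2$, and therefore locally Lipschitz.

Call $Y$ a *partner* of $X\sim\rho$ if $(X,Y)$ is an optimal coupling of $\rho$ and $\rho K$, possibly on an enlarged probability space. Then, for every square-integrable $X'$ on that space,

$$\Psi(X')\ge\mathbb E\langle X',Y\rangle-\mathcal G(\rho K)=\Psi(X)+\mathbb E\langle X'-X,Y\rangle.\tag{7}$$

In particular, the mean $b(x)=\int y\,K(x,dy)$ is a subgradient at $x$ of the finite convex function $\psi(x)=\Psi(\delta_x)$.

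**Lemma A.1 (Additive noise).** *For bounded $X$, the quantity $\Psi(X+z)-\mathbb E\psi(X+z)$ does not depend on $z\in\mathbb R^d$. Moreover, there is a centered square-integrable random vector $\zeta$ such that*

$$K(x,\cdot)=\mathrm{law}\big(b(x)+\zeta\big)\quad\text{for almost every }x.\tag{8}$$

*Proof.* A partner of $X+sz$ has mean $\mathbb Eb(X+sz)$. By (7), the convex functions $s\mapsto\Psi(X+sz)$ and $s\mapsto\mathbb E\psi(X+sz)$ share the subgradient $\langle\mathbb Eb(X+sz),z\rangle$ at every $s$. They therefore differ by a constant, which proves the first claim.

Let $X_n$ be uniform on the ball of radius $1/n$ about the origin, and let $\xi$ be a smooth compactly supported vector field. For small $|s|$, the variable $X_n+z+s\xi(X_n)$ has a density. By Brenier's theorem it has a unique partner $Y_{n,z,s}$, which is a function of $X_n$. As $s\to0$, these partners stay bounded in $L^2$, because $\Psi$ is locally Lipschitz. The input laws converge in total variation, and hence so do their images under $K$. Stability of optimal couplings (Villani, 2008, Theorem 5.20) gives

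$$\mathbb E\langle Y_{n,z,s},\xi(X_n)\rangle\to\mathbb E\langle Y_{n,z,0},\xi(X_n)\rangle.$$

The left side is a subgradient of $s\mapsto\Psi(X_n+z+s\xi(X_n))$, so the right side is the derivative of this function at zero.

Differentiating the first claim now shows that $\mathbb E\langle Y_{n,z,0}-b(X_n+z),\xi(X_n)\rangle$ does not depend on $z$. Since $\xi$ is arbitrary, neither does the random variable $\zeta_n=Y_{n,z,0}-b(X_n+z)$, up to null sets.

For almost every $z$, the function $b$ is continuous at $z$ and $\mathrm{law}(X_n+z)K\to K(z,\cdot)$ weakly. The latter is Lebesgue's differentiation theorem, applied to a countable convergence-determining class of test functions. At every such $z$, the law of $\zeta_n$ converges to $K(z,\cdot)$ shifted by $-b(z)$. This limit is therefore the same for all such $z$. ∎

**Lemma A.2.** *Either $\zeta=0$ almost surely, or $\psi$ is affine.*

*Proof.* Suppose that neither holds.

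*Step 1: restriction to a line.* The pairs of points at which the midpoint inequality for $\psi$ is strict form a nonempty open set. The vectors $e$ with $\langle e,\zeta\rangle=0$ almost surely form a proper subspace. By Fubini's theorem, we can therefore choose a line $x_0+\mathbb Re$, with $\|e\|=1$, such that $\psi$ is not affine on it, (8) holds at almost all of its points, and $\langle e,\zeta\rangle$ is nondegenerate.

Identify this line with $\mathbb R$. For the rest of the proof, $b$ and $\zeta$ denote components along $e$. Then $b$ is a nondecreasing selection of the subdifferential of $\psi$ on the line.

Let $J$ be independent of $\zeta$ and take the values $1,\dots,n$ with probabilities $p_j>0$. For $x\in\mathbb R^n$, put $g(x)=\Psi(x_J)$, $S=b(x_J)+\zeta$, and

$$L_k(x)=\min\big\{\mathbb E[\chi S]:\ 0\le\chi\le1,\ \mathbb E\chi=p_1+\dots+p_k\big\},$$

where $\chi$ ranges over random variables. Suppose that $x_1<\dots<x_n$ and that (8) holds at these points. The component along $e$ of a partner of $x_J$ has the law of $S$, and by optimality it is comonotone with $J$. Its integral over $\{J\le k\}$ is therefore $L_k(x)$. The convex function $g$ is differentiable almost everywhere, so (7) gives

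$$(\partial_1+\dots+\partial_k)g=L_k\quad\text{almost everywhere on }\{x_1<\dots<x_n\}.\tag{9}$$

*Step 2: two atoms.* Take $n=2$ and $p_1=p_2=\frac12$. By Lemma A.1,

$$g(x)=\theta(x_2-x_1)+\tfrac12\psi(x_1)+\tfrac12\psi(x_2)$$

for a locally Lipschitz function $\theta$. Equation (9) with $k=1$ says that, for almost every $z\in\mathbb R$ and $r>0$,

$$-\theta'(r)=A\big(b(z+r)-b(z)\big),\qquad A(a):=\min_{0\le\chi\le1,\ \mathbb E\chi=1/2}\mathbb E\big[\chi(\zeta+a1_{J=2})\big].\tag{10}$$

The function $A$ is continuous, concave and nondecreasing. We have $A(0)<0$, because $\zeta$ is centered and nondegenerate, and $A\le0$, by the choice $\chi=1_{J=1}$. For any feasible $\chi$, the variable $D=\chi-1_{J=1}$ satisfies $\mathbb E[\chi\zeta]=\mathbb E[D\zeta]$ and $\mathbb E|D|=2\mathbb E[\chi1_{J=2}]$. Hence $A(a)\ge-\mathbb E(|\zeta|-a/2)_+$, which tends to zero as $a\to\infty$. It follows that $A$ takes each negative value at most once.

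If $r$ is small and $z$ is near a fixed continuity point of $b$, the value in (10) is negative. So, for almost every small $r$, the increment $b(z+r)-b(z)$ is almost everywhere constant in $z\in\mathbb R$. The measure $\psi''$ is thus translation invariant. Since $\psi$ is not affine, $b(z)=cz+b(0)$ with $c>0$.

*Step 3: three atoms.* Take $n=3$. The $L_k$ are now continuous, so $g$ is $C^1$ on $\{x_1<x_2<x_3\}$ and (9) holds throughout this set.

Fix $y_1<y_2<y_3$ and $s<t$, and choose $x$ with $b(x_i)=y_i$. Define the stochastic matrix

$$Q_{ij}=\mathbb P(y_i+\zeta\in I_j),\qquad I_1=(-\infty,s],\quad I_2=(s,t],\quad I_3=(t,\infty).$$

We claim that $Q$ satisfies Kolmogorov's cycle condition

$$Q_{12}Q_{23}Q_{31}=Q_{13}Q_{32}Q_{21}.\tag{11}$$

If $Q$ is reducible, both sides vanish. Otherwise, choose $p$ to be its stationary distribution. Then $\mathbb P(S\le s)=p_1$ and $\mathbb P(S\le t)=p_1+p_2$. The unique minimizers in $L_1(x)$ and $L_2(x)$ are therefore $\chi_1=1_{S\le s}$ and $\chi_2=1_{S\le t}$.

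Each $L_k$ is a minimum of affine functions whose coefficients range over a compact set. Uniqueness makes $L_1$ and $L_2$ differentiable at $x$, with $\partial_jL_k=c\,\mathbb E[\chi_k1_{J=j}]$. Also, $L_3$ is affine. So $\nabla g$ is differentiable at $x$, and the Hessian there is symmetric.

Symmetry gives $(\partial_1+\partial_2)L_1=\partial_1L_2$, which reads $p_2Q_{21}=p_1Q_{12}$. Stationarity at states 1 and 2 then gives $p_1Q_{13}=p_3Q_{31}$ and $p_2Q_{23}=p_3Q_{32}$. These three identities imply (11).

*Step 4: contradiction.* Let $F$ be the distribution function of $\zeta$, and let $\bar F=1-F$. By right-continuity, (11) extends to $y=(0,0,a)$ and $y=(-a,0,0)$ for $a>0$. These two cases read

$$\bar F(t)\big[F(t)F(s-a)-F(s)F(t-a)\big]=0,\qquad F(s)\big[\bar F(t)\bar F(s+a)-\bar F(s)\bar F(t+a)\big]=0.$$

Let $z_0<z_1$ be the essential infimum and supremum of $\zeta$. For every $a>0$, both $F(t-a)/F(t)$ and $\bar F(t+a)/\bar F(t)$ are then constant in $t\in(z_0,z_1)$.

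If $z_1<\infty$ and $a<z_1-z_0$, the second ratio vanishes near $z_1$ but not for $t<z_1-a$. So $z_1=\infty$. The first ratio tends to 1 as $t\to\infty$, and hence $F(t-a)=F(t)>0$ for all $t>z_0$ and $a>0$. Letting $a\to\infty$ gives a contradiction. ∎

**Proof of Theorem 3.1.** If $\psi$ is affine, then $b$ is constant and (8) gives case (a). Otherwise, by Lemma A.2, $K(x,\cdot)=\delta_{\nabla\psi(x)}$ for almost every $x$.

Let $X$ be bounded with a density. Gradients of convex functions are optimal maps, so $\nabla\psi(sX)$ is a partner of $sX$ for $s>0$. The convex functions $s\mapsto\Psi(sX)$ and $s\mapsto\mathbb E\psi(sX)$ thus share a subgradient at every $s>0$, and they agree at $s=0$. Hence

$$\Psi(X)=\mathbb E\psi(X).\tag{12}$$

By uniform approximation, (12) holds for all bounded $X$. It extends to all $X\in L^2$ by considering $X1_{\|X\|\le n}$, using continuity of $\Psi$ and monotone convergence for $\psi-\psi(0)-\langle b(0),\cdot\rangle$.

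For $Y\sim\nu$, the definition of $\Psi$ and (12) give $\mathcal G(\nu)\ge\mathbb E[\langle X,Y\rangle-\psi(X)]$. Maximizing over simple functions $X$ of $Y$ yields $\mathcal G(\nu)\ge\int\psi^*d\nu$, where $\psi^*$ is the convex conjugate. On the other hand, if $Y$ is a partner of $X\sim\rho$, then

$$\mathcal G(\rho K)=\mathbb E\big[\langle X,Y\rangle-\psi(X)\big]\le\mathbb E\psi^*(Y).$$

So equality holds here, and $Y\in\partial\psi(X)$ almost surely. Put $V=(\psi^*-\frac12\|\cdot\|^2)/h$. The set of minimizers of $V+\|x-\cdot\|^2/2h$ is $\partial\psi(x)$, and case (b) follows. ∎

## Appendix B: Proofs for gradient flows

We work under the assumptions of Theorem 3.2. We first show that Jensen gaps are preserved by optimal transport. We then compute the gap across a separating surface, extend the formula to all mutually singular pairs, and reconstruct $\mathcal F$.

**Lemma B.1.** *The domain $\mathcal D$ is closed under finite mixtures.*

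*Proof.* Let $\mu=\sum_ip_i\mu_i$ with $\mu_i\in\mathcal D$. By linearity and (2), the squared speed of $R_t\mu$ is at most the average squared speed of the $R_t\mu_i$. By (4), for $0<s<1$,

$$\mathcal F(R_s\mu)-\mathcal F(R_1\mu)\le\sum_ip_i\big[\mathcal F(\mu_i)-\mathcal F(R_1\mu_i)\big].$$

Let $s\to0$ and use lower semicontinuity. ∎

We represent a mixture $\mu=\sum_ip_i\mu_i$ by a random pair $(I,X)$, where $\mathbb P(I=i)=p_i>0$ and $X$ has law $\mu_i$ given $I=i$. The pair is *admissible* if every $\mu_i$ lies in $\mathcal D$. Its *gap* is then

$$\mathcal J(I,X)=\sum_ip_i\mathcal F(\mu_i)-\mathcal F(\mu).$$

The next proof adapts to mixtures the argument by which Daneri and Savaré (2008) deduce displacement convexity from (3). It reverses the reasoning of Ambrosio et al. (2014), who deduce linearity from the behavior of the entropy when an optimal plan is decomposed.

**Lemma B.2 (Transfer).** *Suppose that $(I,X)$ is admissible, $\mathrm{law}(Y)\in\mathcal D$, and $(X,Y)$ is an optimal coupling. Then $(I,Y)$ is admissible and $\mathcal J(I,Y)=\mathcal J(I,X)$.*

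*Proof.* Let $(X_s)_{s\in[0,1]}$ be a measurably chosen constant speed geodesic from $X$ to $Y$. Let $\mu^s$ be the law of $X_s$, and $\mu_i^s$ its law given $I=i$. Restrictions of optimal couplings are optimal, so all these curves are geodesics in $\mathcal P_2$. Put

$$w^2=\mathbb E\,\mathsf d^2(X,Y),\qquad f(s)=\mathcal F(\mu^s),\qquad g(s)=\sum_ip_i\mathcal F(\mu_i^s).$$

Take $s_0<s<s_1$ with $g(s_0)$ and $f(s_1)$ finite, and let $\rho_t=R_t\mu^s=\sum_ip_iR_t\mu_i^s$. Applying (3) to each component, and using (2), gives

$$\frac{e^{\lambda t}}2\mathcal W_2^2(\rho_t,\mu^{s_0})-\frac{(s-s_0)^2w^2}2\le e_\lambda(t)\Big[g(s_0)-\sum_ip_i\mathcal F(R_t\mu_i^s)\Big].$$

Applying (3) to the mixture gives

$$\frac{e^{\lambda t}}2\mathcal W_2^2(\rho_t,\mu^{s_1})-\frac{(s_1-s)^2w^2}2\le e_\lambda(t)\big[f(s_1)-\mathcal F(\rho_t)\big].$$

By the triangle and Cauchy–Schwarz inequalities,

$$\frac{\mathcal W_2^2(\rho_t,\mu^{s_0})}{s-s_0}+\frac{\mathcal W_2^2(\rho_t,\mu^{s_1})}{s_1-s}\ge(s_1-s_0)w^2.$$

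Divide the first two inequalities by $s-s_0$ and $s_1-s$ respectively, add them, and use $e^{\lambda t}-1=\lambda e_\lambda(t)$. Dividing by $e_\lambda(t)$ and letting $t\to0$, lower semicontinuity yields

$$\frac{g(s)-g(s_0)}{s-s_0}+\frac{f(s)-f(s_1)}{s_1-s}\le-\frac\lambda2(s_1-s_0)w^2.\tag{13}$$

With a constant label, (13) says that $\mathcal F$ is $\lambda$-convex along such geodesics. So $f$ is finite and semiconvex on $[0,1]$, and it is continuous by lower semicontinuity. With the label $I$, $s_0=0$ and $s_1=1$, it shows that $g$ is finite on $[0,1)$. There $g$ is likewise semiconvex and continuous.

Letting $s_0\uparrow s$ and $s_1\downarrow s$ in (13) gives $g'\le f'$ almost everywhere. Hence $g(s)-f(s)\le g(0)-f(0)$ for $s<1$, and by lower semicontinuity also for $s=1$. Thus $(I,Y)$ is admissible and $\mathcal J(I,Y)\le\mathcal J(I,X)$. Exchanging $X$ and $Y$ gives equality. ∎

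**Lemma B.3.** *Every gap is nonnegative. That is, $\mathcal F$ is convex with respect to mixtures.*

*Proof.* Suppose that some gap equals $-c<0$. By Lemma B.2, every member of $\mathcal D$ is then a mixture of members of $\mathcal D$ with gap $-c$. Decompose some $\mu\in\mathcal D$ in this way, then decompose its components, and so on. After $k$ rounds, $\mu=\sum_\alpha p_\alpha\mu_\alpha$ with $\sum_\alpha p_\alpha\mathcal F(\mu_\alpha)=\mathcal F(\mu)-kc$. By (5), this sum is at least $-C(1+M_2(\mu))$, which is impossible for large $k$. ∎

From here on we use only Lemmas B.1–B.3, lower semicontinuity, and density of $\mathcal D$. Adding $C(1+M_2)$ to $\mathcal F$ preserves these properties and every gap. We therefore assume that $\mathcal F\ge0$, and undo this normalization at the end.

Given distinct $a,b\in\mathsf X$, let $\ell=\mathsf d^2(\cdot,a)-\mathsf d^2(\cdot,b)$. A level $c$ with $|c|<\mathsf d^2(a,b)$ defines a *cut*

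$$A=\{\ell<c\},\qquad N=\{\ell=c\},\qquad B=\{\ell>c\}.$$

The sets $A\ni a$ and $B\ni b$ are open. In $\mathbb R^d$ they are half-spaces. Fix a countable dense set $\mathcal D_0\subset\mathcal D$, and call the cut *regular* if $N$ is null for every member of $\mathcal D_0$. For given $a$ and $b$, all but countably many levels are regular.

For a regular cut, define

$$\mathcal D^*=\{\rho\in\mathcal D:\rho(N)=0,\ 0<\rho(A)<1\},\qquad\Phi(u)=\inf\{\mathcal F(\rho):\rho\in\mathcal D^*,\ \rho(A)=u\}.$$

By density, the masses $\rho(A)$ with $\rho\in\mathcal D_0$ come arbitrarily close to 0 and to 1. Mixing shows that $\Phi$ is finite on $(0,1)$. It is convex by Lemma B.3, and hence continuous. Define the excess on $\mathcal D^*$, and its lower envelope on $\mathcal P_2$, by

$$\mathcal E(\rho)=\mathcal F(\rho)-\Phi(\rho(A))\ge0,\qquad\bar{\mathcal E}(\sigma)=\liminf_{\mathcal D^*\ni\rho\to\sigma}\mathcal E(\rho).$$

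The envelope is needed because we do not yet know that $\mathcal F$ is finite at any measure concentrated on $A$.

**Lemma B.4.** *Consider a regular cut. If $\sigma,\tau\in\mathcal P_2$ satisfy $\sigma(A)=\tau(B)=1$, and $0<u<1$, then*

$$\mathcal F\big(u\sigma+(1-u)\tau\big)=\Phi(u)+u\bar{\mathcal E}(\sigma)+(1-u)\bar{\mathcal E}(\tau).\tag{14}$$

*Proof. Step 1: transfer through two atoms.* Let $(I,X)$ represent a mixture $\mu=\sum_ip_i\mu_i$ with $\mu_i\in\mathcal D^*$. Let $\nu\in\mathcal D^*$ satisfy $\nu(A)=\mu(A)=u$. We claim that there are decompositions $\nu=\sum_ip_i\nu_i^n$, with the same gap, such that $\nu_i^n\in\mathcal D^*$ and $\nu_i^n(A)\to\mu_i(A)$.

Let $\omega=u\delta_a+(1-u)\delta_b$, and choose $\omega_n\in\mathcal D$ converging to $\omega$. By gluing couplings to $(I,X)$, construct $T_n\sim\omega_n$, $Y_n\sim\nu$ and $T_n'\sim\omega$ such that $(X,T_n)$, $(T_n,Y_n)$ and $(T_n,T_n')$ are optimal. Two applications of Lemma B.2 show that $(I,Y_n)$ is admissible, with $\mathcal J(I,Y_n)=\mathcal J(I,X)$.

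If $T\sim\omega$ and $X'$ has law $\mu$ or $\nu$, then

$$\mathbb E\,\mathsf d^2(X',T)=\mathbb E\,\mathsf d^2(X',b)+cu+\mathbb E\big[(\ell(X')-c)1_{T=a}\big].$$

This is smallest when $\{T=a\}=\{X'\in A\}$. Therefore

$$\mathbb E\,\mathsf d^2(X',T)-\mathcal W_2^2(\mathrm{law}(X'),\omega)=\mathbb E\big[\,|\ell(X')-c|\,|1_{T=a}-1_A(X')|\,\big].$$

By the triangle inequality, the left side tends to zero for the pairs $(X,T_n')$ and $(Y_n,T_n')$. Since $\mu(N)=\nu(N)=0$, it follows that $\mathbb P(1_A(X)\ne1_A(Y_n))\to0$. For large $n$, the conditional laws $\nu_i^n$ of $Y_n$ given $I=i$ have the claimed properties.

*Step 2: the upper bound.* Step 1 and continuity of $\Phi$ give $\mathcal J(I,X)\ge\sum_ip_i\Phi(\mu_i(A))-\mathcal F(\nu)$. Optimizing over $\nu$ replaces $\mathcal F(\nu)$ by $\Phi(\mu(A))$. This says that $\mathcal E$ is convex on $\mathcal D^*$.

Now let $\nu=u\sigma+(1-u)\tau$. Choose $\sigma_n\to\sigma$ and $\tau_n\to\tau$ in $\mathcal D^*$ attaining the lower limits that define $\bar{\mathcal E}$. Their mixtures $\nu_n=u\sigma_n+(1-u)\tau_n$ converge to $\nu$, with $\nu_n(A)\to u$. By convexity of $\mathcal E$,

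$$\mathcal F(\nu_n)\le\Phi(\nu_n(A))+u\mathcal E(\sigma_n)+(1-u)\mathcal E(\tau_n).$$

Lower semicontinuity gives "$\le$" in (14).

*Step 3: the lower bound.* We may assume that $\nu=u\sigma+(1-u)\tau$ lies in $\mathcal D$, and hence in $\mathcal D^*$. For $0<\varepsilon<1$, put $u_1=1-(1-u)\varepsilon$ and $u_2=u\varepsilon$, so that $uu_1+(1-u)u_2=u$. Choose $\mu_i\in\mathcal D^*$ with $\mu_i(A)=u_i$ and $\mathcal E(\mu_i)\le\varepsilon$. The mixture $u\mu_1+(1-u)\mu_2$ has gap at most

$$u\Phi(u_1)+(1-u)\Phi(u_2)-\Phi(u)+\varepsilon.$$

By Step 1, we can write $\nu=u\sigma_\varepsilon+(1-u)\tau_\varepsilon$ with $\sigma_\varepsilon,\tau_\varepsilon\in\mathcal D^*$ and

$$\sigma_\varepsilon(A)\ge1-\varepsilon,\qquad\tau_\varepsilon(B)\ge1-\varepsilon,\qquad u\mathcal E(\sigma_\varepsilon)+(1-u)\mathcal E(\tau_\varepsilon)\le\mathcal E(\nu)+2\varepsilon.$$

We have $\sigma_\varepsilon\le\nu/u$, and $\nu/u$ equals $\sigma$ on $A$. So $\sigma_\varepsilon\to\sigma$ in total variation and in $\mathcal W_2$. Similarly, $\tau_\varepsilon\to\tau$. Letting $\varepsilon\to0$ gives "$\ge$" in (14). ∎

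We next compare two ways of grouping three sets, as in the classical axiomatic characterizations of Shannon entropy (Aczél and Daróczy, 1975).

**Lemma B.5.** *There is a constant $\beta\ge0$ such that, for every regular cut and all $\sigma,\tau,u$ as in Lemma B.4,*

$$\mathcal F\big(u\sigma+(1-u)\tau\big)=u\mathcal F(\sigma)+(1-u)\mathcal F(\tau)-\beta\,\mathsf s(u).\tag{15}$$

*Proof.* Given a regular level $c$, choose a regular level $\tilde c>c$ for the same $\ell$, with associated function $\tilde\Phi$. The open sets $\{\ell<c\}$, $\{c<\ell<\tilde c\}$ and $\{\ell>\tilde c\}$ are nonempty, because $\mathsf X$ is connected. Some $\mu\in\mathcal D_0$ charges all three. Let $\mu_1,\mu_2,\mu_3$ be its conditional laws on them.

For $x,y,z>0$, put $r=x+y+z$ and $G(x,y,z)=r\mathcal F\big((x\mu_1+y\mu_2+z\mu_3)/r\big)$. Applying (14) to each cut gives

$$G=r\,\Phi\Big(\frac xr\Big)+\alpha x+P(y,z)=r\,\tilde\Phi\Big(\frac{x+y}r\Big)+\tilde\alpha z+\tilde P(x,y),$$

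where the constants $\alpha,\tilde\alpha$ and the functions $P,\tilde P$ take values in $[0,\infty]$. Finiteness of $G$ is thus unaffected by changing $x$, by changing $z$, or by scaling. Since $\mu\in\mathcal D$, the function $G$ is finite everywhere. It is convex, so it is continuous, and so are $P$ and $\tilde P$.

Apply $\partial_x\partial_z$ in the sense of distributions. In the smooth coordinates $r$, $u=x/r$ and $v=(x+y)/r$, the result is

$$u(1-u)\Phi''(u)=v(1-v)\tilde\Phi''(v)\qquad\text{on }\{0<u<v<1\}.$$

Both sides must equal a constant $\beta$, which is nonnegative by convexity. Hence $\Phi=-\beta\,\mathsf s+L$ with $L$ affine.

If $\rho\to\sigma$, then $\rho(A)\to1$. So $\bar{\mathcal E}(\sigma)+L(1)$ is the lower limit of $\mathcal F(\rho)$ as $\rho\to\sigma$ in $\mathcal D^*$. This lower limit is at least $\mathcal F(\sigma)$, by lower semicontinuity. It is at most $\mathcal F(\sigma)$, by Lemma B.3 applied to $(1-\varepsilon)\sigma+\varepsilon\mu$. Likewise, $\bar{\mathcal E}(\tau)+L(0)=\mathcal F(\tau)$. Substituting into (14) proves (15), with $\beta$ possibly depending on the cut.

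Consider a second regular cut $(A',B')$, with constant $\beta'$. Choose $\mu\in\mathcal D_0$ charging each of $A,B,A',B'$. We may assume that $\xi=1_A$ and $\xi'=1_{A'}$ are dependent under $\mu$. Indeed, if they are independent, there are points $x\in A\cap A'$ and $y\in B\cap B'$, and we replace $\mu$ by a member of $\mathcal D_0$ close to $\frac12(\delta_x+\delta_y)$.

Decompose $\mu$ according to $(\xi,\xi')$, and compute the gap by applying (15) in either order. With $H$ denoting Shannon entropy,

$$\beta H(\xi)+\beta'H(\xi'|\xi)=\beta'H(\xi')+\beta H(\xi|\xi').$$

So $\beta-\beta'$ times the mutual information of $\xi$ and $\xi'$ is zero, and $\beta=\beta'$. ∎

**Lemma B.6.** *Equation (15) holds for all mutually singular $\sigma,\tau\in\mathcal P_2$.*

*Proof.* Let $\nu=u\sigma+(1-u)\tau$. If $\nu\notin\mathcal D$, both sides are infinite by Lemma B.1. Otherwise, add $\nu$ to $\mathcal D_0$. This only shrinks the class of regular cuts, so it does not change $\beta$.

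For each pair of distinct points $a,b$ in a countable dense subset of $\mathsf X$, choose a regular cut with $|c|<\frac12\mathsf d^2(a,b)$. The resulting sets $A$ separate points. A countable separating family of Borel sets in a Polish space generates the Borel $\sigma$-algebra. So, if $\sigma(U)=1$ and $\tau(U)=0$, there are sets $U_n$ in the algebra generated by this family with $\nu(U\triangle U_n)\to0$.

For $\rho\in\mathcal P_2$ with $\rho\ll\nu$, repeated use of (15) gives

$$\mathcal F(\rho)=\sum_Q\rho(Q)\big[\mathcal F(\rho_Q)+\beta\log\rho(Q)\big],\tag{16}$$

where $Q$ runs over the cells of the finitely many cuts defining $U_n$. Applying (16) also to $\rho_{U_n}$ and $\rho_{U_n^c}$, we obtain

$$\mathcal F(\rho)+\beta\,\mathsf s(\rho(U_n))=\rho(U_n)\mathcal F(\rho_{U_n})+\rho(U_n^c)\mathcal F(\rho_{U_n^c}).\tag{17}$$

Take $\rho=\nu$. Since $\nu_{U_n}\to\sigma$ and $\nu_{U_n^c}\to\tau$, lower semicontinuity gives "$\ge$" in (15).

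By Lemma B.3, the right side of (17) is convex in $\rho$. Hence

$$\mathcal F(\nu)+\beta\,\mathsf s(\nu(U_n))\le u\big[\mathcal F(\sigma)+\beta\,\mathsf s(\sigma(U_n))\big]+(1-u)\big[\mathcal F(\tau)+\beta\,\mathsf s(\tau(U_n))\big].$$

Letting $n\to\infty$ gives "$\le$". ∎

**Proof of Theorem 3.2.** By Lemma B.6, (16) holds for every $\rho\in\mathcal P_2$ and every finite Borel partition. Moreover,

$$\mathcal F(\rho_{U_n})\to\mathcal F(\rho)\qquad\text{whenever }\rho(U_n)\to1.\tag{18}$$

Here one inequality is lower semicontinuity. The other follows from $\rho(U_n)\mathcal F(\rho_{U_n})\le\mathcal F(\rho)+\beta\,\mathsf s(\rho(U_n))$, which uses $\mathcal F\ge0$.

For a Borel set $U$, let $v(U)=\inf\{\mathcal F(\rho):\rho(U)=1\}\in[0,\infty]$. For compactly supported $\rho$, and a finite Borel partition $\mathcal Q$ of its support, put

$$\Sigma(\mathcal Q)=\sum_{Q\in\mathcal Q}\rho(Q)\big[v(Q)+\beta\log\rho(Q)\big].$$

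By (16), this is the infimum of $\mathcal F$ over the measures that give each cell the same mass as $\rho$ does. The distance from any such measure to $\rho$ is at most the largest cell diameter. Lower semicontinuity therefore gives

$$\Sigma(\mathcal Q)\le\mathcal F(\rho),\qquad\Sigma(\mathcal Q)\to\mathcal F(\rho)\ \text{ as the mesh of }\mathcal Q\text{ tends to }0.\tag{19}$$

*The case $\beta=0$.* Let $V(x)=\mathcal F(\delta_x)$, and let $Q(x)$ be the cell containing $x$. Then $0\le v(Q(x))\le V(x)$, and $v(Q(x))\to V(x)$ as the mesh tends to zero. Fatou's lemma and (19) give $\mathcal F(\rho)=\int V\,d\rho$.

*The case $\beta>0$.* Define $m(U)=e^{-v(U)/\beta}\le1$. For disjoint $U$ and $U'$, Lemma B.6 gives

$$v(U\cup U')=\min_{0\le u\le1}\big[u\,v(U)+(1-u)v(U')-\beta\,\mathsf s(u)\big]=-\beta\log\big(m(U)+m(U')\big).$$

So $m$ is finitely additive. By (18) it is continuous along increasing unions, so it is a finite measure. Now $\Sigma(\mathcal Q)=\beta\sum_Q\rho(Q)\log(\rho(Q)/m(Q))$. Relative entropy is the supremum of its discretizations over finite partitions, so (19) gives $\mathcal F(\rho)=\beta\,\mathcal H(\rho|m)$.

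In both cases, the identity extends to every $\rho\in\mathcal P_2$ by conditioning on increasing compact sets and using (18). In the second case, $m$ has full support because $\mathcal D$ is dense.

Undoing the normalization subtracts $C(1+\mathsf d^2(\cdot,o))$ from $V$, or multiplies $m$ by $\exp\big(C(1+\mathsf d^2(\cdot,o))/\beta\big)$. This gives (i) or (ii). The two cases exclude each other, because all gaps vanish in (i), while relative entropy is strictly convex. ∎

## Appendix C: Proofs of the corollaries

**Proof of Corollary 3.1.** By (13), $\mathcal F$ is $\lambda$-displacement convex. In case (i), testing on point masses shows that $V$ is $\lambda$-convex. It is finite on a dense set, and hence everywhere.

In case (ii), take $\kappa$ large. Then $\mathcal F+\frac\kappa2M_2$ is displacement convex. Up to a constant, it is $\beta$ times the relative entropy with respect to a probability measure of full support. Relative entropy is displacement convex only if the reference measure is log-concave, and a log-concave measure of full support has a positive log-concave density (Ambrosio et al., 2005, Theorems 9.4.10 and 9.4.11). So $m=e^{-V/\beta}dx$ with $V$ continuous, and $\mathcal F=\beta\mathcal H+\mathcal V$.

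Translates of the uniform law on a ball form geodesics along which $\mathcal H$ is constant. The averages of $V$ over balls of a fixed radius are therefore $\lambda$-convex functions of the center. Letting the radius tend to zero shows that $V$ is $\lambda$-convex. ∎

**Proof of Corollary 4.1.** In case (a) of Theorem 3.1, $\varpi=\pi K=\pi$. In case (b), $K$ is given almost everywhere by the gradient of a convex function. This is an optimal map from $\pi$ to itself, so it is the identity $\pi$-almost everywhere. ∎

**Proof of Corollary 4.2.** Corollary 3.1 covers the summands of the first kind. Let $\mathcal F$ be a summand of the second kind. Its domain contains that of $\mathcal H(\cdot|\pi)$, so it has more than one element. Finiteness of $\mathcal F_h(\delta_0)$ for one $h$ gives a bound of the form (5). Consequently, as $h\downarrow0$, we have $\mathcal F_h\uparrow\mathcal F$, and the minimizers in (6) converge to $\rho$ whenever $\rho\in\mathcal D$ (Ambrosio et al., 2005, Lemma 3.1.2).

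If case (a) of Theorem 3.1 holds for some $h$, then a single measure $\varpi_h$ solves (6) for every $\rho$ with a density. By continuity of $\mathcal F_h$, it solves (6) for every $\rho$. This cannot happen along a sequence $h\downarrow0$, since $\varpi_h$ would converge to every member of $\mathcal D$.

So (12) holds for all small $h$ in the given sequence, and it says that $\mathcal F_h(\rho)=\int\mathcal F_h(\delta_x)\,d\rho(x)$. Monotone convergence gives $\mathcal F(\rho)=\int\mathcal F(\delta_x)\,d\rho(x)$.

Finally, choose $U$ with $\pi(U)=\frac12$. The mixture $\pi=\frac12\pi_U+\frac12\pi_{U^c}$ has gap $\log2$ for $\mathcal H(\cdot|\pi)$, and gap $\beta_j\log2$ for $\mathcal F_j$. Hence $\sum_j\beta_j=1$. ∎
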